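\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Fast decay forces passivity \\ in scalar loops with one delay: \\ A sharp gain bound at every order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Passivity-based control over a delayed channel first secures stability for all delays and then tunes the decay rate. We ask whether the decay rate alone can force passivity. For every quasipolynomial $P(s)+Q(s)e^{-hs}$ with $P\not\equiv0$, degrees at most $n$ and no roots in $\Re s>-\sigma$, we bound the complementary sensitivity in that half-plane by a ratio of modified Bessel functions. The bound is attained for every $n$. It follows that a decay rate above an explicit threshold $\eta_n/h$, at one delay $h$, makes $Q/P$ a strict contraction and the loop stable for all delays. The constant $\eta_n$ is optimal for odd $n$, and optimal up to $O(1/n)$ for even $n$. Its first value, $\eta_1=2.3994$, is the constant that Casta\~nos, Estrada, Mondi\'e and Ram\'irez found for PI control through a scattering channel. For their first-order plant, we determine the high-impedance limit of the best decay rate of integral controllers of any fixed order, and we show that passive controllers reach this limit.
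\end{abstract}

\section{Introduction}

The scattering transformation~\cite{anderson,niemeyer} makes a delayed channel behave as a lossless transmission line. If the plant and the controller are passive, a wave gains no energy on a round trip, and the stability argument does not depend on the delay. Such a guarantee is usually thought to cost performance.

Casta\~nos, Estrada, Mondi\'e and Ram\'irez~\cite{castanos} measured performance by the exponential decay rate. For a first-order plant, a PI controller and a round-trip delay $h$, they found that the rate obtained from a triple root tends to $2.3994/h$ as the channel impedance grows. The constant does not involve the plant, which suggests that it describes something more general than a PI tuning.

This paper reverses the order of the design steps. Nothing is assumed about the elements of a scalar loop except their total order $n$, and the decay rate is known at a single delay. How fast must the loop be before it has to be passive, and hence stable at every other delay? For $n=1$ the answer is exactly $2.3994/h$. In general we obtain a threshold $\eta_n/h$ with $\eta_n\sim1.3255\,n$. The constant is exact for odd $n$ and exact up to $O(1/n)$ for even $n$ (Theorem~\ref{thm:passive}). The source of this result is an inequality of Schwarz type for the complementary sensitivity, which is sharp for every order and every decay rate (Theorem~\ref{thm:gain}).

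The closest work after~\cite{castanos} concerns multiplicity-induced dominancy. Boussaada, Mazanti and Niculescu proved that a real root of maximal multiplicity is always a rightmost root~\cite{gmid}, and they related the corresponding quasipolynomials to Pad\'e approximants~\cite{pade}. The robustness of such tunings is studied for PID control in~\cite{ma}. Our extremal quasipolynomial belongs to the family in~\cite{gmid,pade}. Those papers compare the multiple root with the other roots of the same quasipolynomial, whereas we compare that quasipolynomial with all others of the same order. Global comparisons of this kind are known for delay-free polynomials under one affine constraint~\cite{blondel}. The delay-margin limitations of~\cite{middleton} run in the opposite direction to ours, since they bound robustness from above. We know of no earlier result that deduces delay-independent stability from the order and the decay rate alone.

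The proof uses the Gaudin model~\cite{gaudin,sklyanin}. The idea of applying this model when the zeros of a Wronskian lie on a line is due to Mukhin, Tarasov and Varchenko~\cite{mtv}, who obtained reality theorems from self-adjointness. Our operator is not self-adjoint, and we extract an inequality from its quadratic form.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:gain} proves the gain bound. Section~\ref{sec:passive} derives the threshold and then extends the high-impedance limit of~\cite{castanos} to integral controllers of every order, with a proof of global optimality in that limit (Theorem~\ref{thm:control}).

\section{Problem statement}\label{sec:problem}

As in~\cite{castanos}, let the plant be $b/(s+a)$ with $a\ge0$ and $b>0$. It is connected to a controller $C=N/D$, with $N$ and $D$ real and coprime, through a scattering channel of impedance $d>0$ and round-trip delay $h>0$. Waves are reflected with coefficient $(s+a-bd)/(s+a+bd)$ at the plant and $(C-d)/(C+d)$ at the controller. The characteristic quasipolynomial is therefore
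\begin{equation}\label{eq:loop}
 p(s)=(s+a+bd)(N+dD)+(bd-a-s)(N-dD)e^{-hs}\;.
\end{equation}

More generally, we say that
\begin{equation}\label{eq:p}
 p(s)=P(s)+Q(s)e^{-hs}\;,\qquad P\not\equiv0\;,
\end{equation}
has \emph{order at most $n$} if $P$ and $Q$ are polynomials of degree at most $n$. Complex coefficients are allowed unless $p$ is called real. The \emph{decay rate} of $p$ is $-\sup\{\Re s:p(s)=0\}$, and $p$ is \emph{stable} if this rate is positive. The loop gain and the complementary sensitivity are
\[
 L=\frac{Qe^{-hs}}{P}\;,\qquad T=\frac{L}{1+L}=\frac{Qe^{-hs}}{p}\;.
\]
We call the loop \emph{passive} if $P$ has no roots in $\Re s\ge0$ and $|Q/P|\le1$ there. This is passivity in scattering variables.

The problem is to find how large $T$ can be, given the order and the decay rate, and thus which decay rates imply passivity.

\subsection{A root of maximal multiplicity}

Let $\theta_n(z)=\sum_{l=0}^n\frac{(n+l)!}{(n-l)!\,l!\,2^l}z^{n-l}$ be the reverse Bessel polynomial, and put
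\begin{equation}\label{eq:ext}
 p_{n,\sigma}(s)=\theta_n(-z)-\theta_n(z)e^{-2z}\;,\qquad z=\frac{h(s+\sigma)}{2}\;.
\end{equation}
This is the neutral quasipolynomial with a root of multiplicity $2n+1$ studied in~\cite{gmid,pade}. The facts about modified Bessel functions used below are in~\cite[Ch.~10]{nist}. We have
\[
 \theta_n(z)e^{-z}=\sqrt{2/\pi}\,z^{n+\frac12}K_{n+\frac12}(z)\;,\qquad
 e^zp_{n,\sigma}=(-1)^n\sqrt{2\pi}\,z^{n+\frac12}I_{n+\frac12}(z)\;.
\]
The zeros of $I_{n+1/2}$ are imaginary, so $p_{n,\sigma}$ has decay rate $\sigma$. Its complementary sensitivity is
\begin{equation}\label{eq:rho}
 T=(-1)^{n+1}\rho_n(z)\;,\qquad \rho_n(z):=\frac{K_{n+1/2}(z)}{\pi I_{n+1/2}(z)}\;.
\end{equation}
For $x>0$, the value $\rho_n(x)$ increases with $n$, and it decreases strictly from $\infty$ to $0$ as $x$ grows.

\begin{definition}
Let $\eta_n>0$ be the solution of $\rho_n(\eta_n/2)=1/2$.
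\end{definition}

For odd $n$ the equation reads $\theta_n(\eta/2)+e^{\eta}\theta_n(-\eta/2)=0$. For $n=1$ this is $2(1+e^\eta)+\eta(1-e^\eta)=0$, so $\eta_1$ is the constant $\eta_{\sup}$ of~\cite{castanos}. Numerically, $\eta_1\approx2.3994$, $\eta_3\approx5.04$ and $\eta_5\approx7.68$.

\section{The gain of a $\sigma$-stable loop}\label{sec:gain}

Suppose that~\eqref{eq:p} has no roots in $\Re s>-\sigma$. In the variable $z$ of~\eqref{eq:ext}, the function $e^zp$ takes the form
\begin{equation}\label{eq:E}
 E(z)=A(z)e^z+B(z)e^{-z}\;,\qquad A\not\equiv0\;,\quad \deg A,\deg B\le n\;,
\end{equation}
and has no zeros in $\mathbb C_+=\{\Re z>0\}$. We write $z=x+j\omega$ and $T_E=Be^{-z}/E$. Then
\begin{equation}\label{eq:W}
 T_E'=-\frac{W}{E^2}\;,\qquad W:=E'Be^{-z}-E\,(Be^{-z})'=2AB+A'B-AB'\;.
\end{equation}

We first reduce the problem to functions for which all zeros of $E$ and $W$ are imaginary. We then compare a differential equation satisfied by such functions with Bessel's equation.

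\subsection{Moving the zeros to the imaginary axis}

Put $E^\#(z)=\overline{E(-\bar z)}$. Let $\mathcal E_n$ be the set of functions~\eqref{eq:E} with $B=A^\#$ and no zeros in $\mathbb C_+$. They satisfy $E^\#=E$, so they are real on the imaginary axis and all their zeros lie on it. The \emph{degree} of $E\in\mathcal E_n$ is $\deg A$.

Let $\mathcal E_n^{\rm s}$ consist of the even and the odd members of $\mathcal E_n$. These correspond to $A$ having real and purely imaginary coefficients, respectively. In both cases $T_E$ is real on $(0,\infty)$.

The first step is the classical Hermite--Biehler argument~\cite{levin}.

\begin{proposition}\label{prop:HB}
Let $E$ be as in~\eqref{eq:E}, with no zeros in $\mathbb C_+$, and let $z_0\in\mathbb C_+$.
\begin{enumerate}
 \item[(i)] There is $G\in\mathcal E_n$ with $|T_E(z_0)|\le|T_G(z_0)|$.
 \item[(ii)] If $A$, $B$ and $z_0$ are real, there is $G\in\mathcal E_n^{\rm s}$ with $T_E(z_0)\le T_G(z_0)$.
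\end{enumerate}
\end{proposition}

\begin{proof}
If $\deg B>\deg A$, then $E$ has zeros with arbitrarily large real part. If the degrees are equal and $B/A\to c$ at infinity, it has zeros whose real parts tend to $\frac12\ln|c|$; see~\cite[Ch.~12]{bellman}. Hence $B/A$ tends to a limit of modulus at most $1$.

For $E_\varepsilon(z)=E(z+\varepsilon)$, $\varepsilon>0$, the corresponding limit has modulus less than $1$. Thus $E_\varepsilon^\#/E_\varepsilon$ is holomorphic and bounded on $\Re z\ge0$. It has modulus $1$ on the imaginary axis, so it is bounded by $1$, by the Phragm\'en--Lindel\"of principle. Letting $\varepsilon\to0$ gives $|E^\#|\le|E|$ in $\mathbb C_+$.

If equality holds at some point, then $E^\#/E$ is a unimodular constant, equal to $\pm1$ in the real case. A constant multiple of $E$ then serves as $G$. Otherwise $E+\kappa E^\#$ has no zeros in $\mathbb C_+$ for $|\kappa|\le1$, and
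\[
 \kappa\mapsto\frac{\big(B(z_0)+\kappa A^\#(z_0)\big)e^{-z_0}}{E(z_0)+\kappa E^\#(z_0)}
\]
is a linear fractional function with no pole in the closed unit disc. Its modulus is maximal at some $\kappa$ with $|\kappa|=1$, and $\kappa^{-1/2}(E+\kappa E^\#)\in\mathcal E_n$. In the real case the function is real and monotone on $[-1,1]$, and we take $\kappa=1$ or $\kappa=-1$.
\end{proof}

\begin{definition}
A function $E\in\mathcal E_n$ is \emph{aligned} if $A$ and $A^\#$ are coprime and all zeros of $W$ lie on the imaginary axis.
\end{definition}

The next argument resembles the perturbation of real-rooted polynomials in the degree principle~\cite{riener}.

\begin{proposition}\label{prop:aligned}
\leavevmode
\begin{enumerate}
 \item[(i)] For $z_0\in\mathbb C_+$, the maximum of $|T_E(z_0)|$ over $\mathcal E_n$ is attained at an aligned function.
 \item[(ii)] For $z_0>0$, the maximum of $T_E(z_0)$ over $\mathcal E_n^{\rm s}$ is attained at an aligned function.
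\end{enumerate}
\end{proposition}

\begin{proof}
We treat both problems together, using the Euclidean norm of the coefficients of $A$. By Hurwitz's theorem, each class becomes closed when $0$ is added to it. The objective is continuous and invariant under real scaling, so the maximum is attained. It is positive, as $\cosh z$ shows.

If $E\in\mathcal E_n$ has degree $k$, then $W^\#=W$ and $\deg W=2k$. By~\eqref{eq:W}, a zero $\xi$ of $E$ of multiplicity $r_\xi$ is a zero of $W$ of multiplicity at least $r_\xi-1$. Hence $q:=\sum_\xi(r_\xi-1)\le2k$.

\emph{Choice of a maximizer.} Let $k$ be the least degree of a maximizer. Let $r\ge0$ be the largest order of vanishing at $0$ among maximizers of degree $k$. Let $\mathcal K$ be the set of maximizers of degree $k$ with $E(z)=(jz)^r+O(z^{r+1})$. This set is nonempty and closed. It is also bounded: an unbounded sequence, once normalized, would accumulate at a maximizer of degree at most $k$ that vanishes to order greater than $r$. Choose $E\in\mathcal K$ of largest norm, and put $\tau=T_E(z_0)$.

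The greatest common divisor $g$ of $A$ and $A^\#$ can be scaled so that $g^\#=g$. In case (ii) it is even or odd, because $A^\#(z)=\pm A(-z)$. Thus $E/g$ is a maximizer, and $g$ is constant by the choice of $k$.

Suppose that $W$ has a zero off the imaginary axis. Its mirror image is another zero, so
\begin{equation}\label{eq:q}
 q\le2k-2\;.
\end{equation}

\emph{Admissible perturbations.} Let $\mathcal U$ be the real vector space of functions $G=A_Ge^z+A_G^\#e^{-z}$, $\deg A_G\le k$, that vanish to order at least $r+1$ at $0$ and at least $r_\xi-1$ at each zero $\xi\ne0$ of $E$. In case (ii) we also require $G$ to have the parity of $E$. We claim that $E+tG\in\mathcal E_n$ for each $G\in\mathcal U$ and all sufficiently small real $t$.

Indeed, $A_t=A+tA_G$ has degree $k$, and its roots $\alpha$ stay in a fixed disc. Hence there is $R$, independent of small $t$, such that
\[
 \left|\frac{A_t^\#(z)}{A_t(z)}\right|^2=\prod_\alpha\left(1+\frac{4x\Re\alpha}{|z-\alpha|^2}\right)<e^{4x}
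 \qquad\text{for } x>0,\ |z|\ge R\;.
\]
So $E+tG$ has no zeros in that region. Enlarge $R$ so that $E\neq0$ on $|z|=R$. By Rouch\'e's theorem, the zeros of $E+tG$ in $|z|\le R$ lie in small discs centred at the zeros $\xi$ of $E$, with $r_\xi$ in each disc. At least $r_\xi-1$ of them are at $\xi$. The remaining one must be its own mirror image, so it is imaginary. This proves the claim.

\emph{A perturbation that preserves $\tau$.} We have
\[
 T_{E+tG}(z_0)=\tau+\frac{t\,\ell(G)}{E(z_0)+tG(z_0)}\;,\qquad \ell(G):=A_G^\#(z_0)e^{-z_0}-\tau G(z_0)\;.
\]
Since $G$ is real on the imaginary axis, each vanishing condition is one real equation. Put $q_0=\max(r-1,0)$.

In case (i), $\mathcal U$ is defined by $r+1+q-q_0\le q+2$ equations in a space of dimension $2k+2$. By~\eqref{eq:q}, $\dim\mathcal U\ge2$. Maximality at $t=0$ forces $\ell(\mathcal U)\subset j\tau E(z_0)\mathbb R$. Hence $\ell(G)=0$ for some nonzero $G\in\mathcal U$.

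In case (ii), the conditions at $\xi$ and $-\xi$ coincide. There are
\[
 \lfloor r/2\rfloor+1+\frac{q-q_0}{2}\le\frac{q+3}{2}<k+1
\]
equations in a space of dimension $k+1$. So $\mathcal U$ contains some $G\ne0$, and maximality at $t=0$ gives $\ell(G)=0$.

In both cases $E\pm tG\in\mathcal K$ for small $t>0$. One of these two functions has larger norm than $E$, a contradiction.
\end{proof}

\subsection{The differential equation of an aligned function}

Let $A$ and $B$ be any polynomials of the same degree $k$. Let $z_1,\dots,z_{2k}$ be the zeros of $W$, repeated according to multiplicity, and put
\[
 u=\frac{A'}{A}\;,\qquad w=\frac{W'}{2W}=\frac12\sum_l\frac1{z-z_l}\;.
\]
Locally, $Ae^z/\sqrt W$ and $Be^{-z}/\sqrt W$ have a constant nonzero Wronskian. They therefore solve a common equation $y''=(1+V)y$, and so does $E/\sqrt W$. In terms of logarithmic derivatives,
\begin{equation}\label{eq:ric}
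 1+V=(1+u-w)^2+u'-w'=\Lambda^2+\Lambda'\;,\qquad \Lambda:=\frac{E'}{E}-w\;.
\end{equation}

We realize $1+V$ as an eigenvalue. On $(\mathbb C^2)^{\otimes2k}$, let $J_l^1,J_l^2,J_l^3$ be one half of the Pauli matrices, acting on the $l$th factor. Put
\[
 J^i(z)=\sum_l\frac{J_l^i}{z-z_l}\;,\qquad \mathcal G(z)=J^1(z)^2+J^2(z)^2+\big(J^3(z)-1\big)^2\;.
\]
Part (i) below is the Bethe ansatz for the Gaudin model~\cite{gaudin,sklyanin}. We include a proof because we need a nonzero eigenvector even when the $z_l$ coincide.

\begin{proposition}\label{prop:gaudin}
\leavevmode
\begin{enumerate}
 \item[(i)] There is a unit vector $\psi$, independent of $z$, with $\mathcal G(z)\psi=(1+V(z))\psi$.
 \item[(ii)] If $E$ is aligned and has degree $k$, then for each $z\in\mathbb C_+$ there are real vectors $\mathbf f$ and $\mathbf g$ such that
 \begin{equation}\label{eq:V}
  V(z)=|\mathbf f|^2-|\mathbf g|^2+2j\,\mathbf f\cdot\mathbf g\;,\qquad |\mathbf f|^2\le\frac{k(k+1)}{x^2}\;.
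 \end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
For $k=0$ we have $V=0$ and there is nothing to prove. Let $k\ge1$.

(i) Rescaling $A$ and $B$ changes neither $V$ nor the $z_l$, so we take them monic. Assume first that they are coprime and that $A$ has simple roots $\alpha_1,\dots,\alpha_k$. At such a root, $W=A'B\ne0$ and $W'=(2A'+A'')B$. Therefore
\begin{equation}\label{eq:bethe}
 \beta_\mu:=w(\alpha_\mu)-1-\sum_{\nu\ne\mu}\frac1{\alpha_\mu-\alpha_\nu}=0\;.
\end{equation}
Put $H=J^3-1$, $X=J^1+jJ^2$ and $F=J^1-jJ^2$. Then $\mathcal G=H^2-H'+FX$, the operators $F(\alpha)$ commute with one another, and
\[
 [H(z),F(\alpha)]=\frac{F(z)-F(\alpha)}{z-\alpha}\;,\qquad
 [X(z),F(\alpha)]=-2\,\frac{H(z)-H(\alpha)}{z-\alpha}\;.
\]
With $F_\mu=F(\alpha_\mu)$ and $\mu\ne\nu$, these relations give
\begin{align*}
 [\mathcal G(z),F_\mu]&=\frac{2}{z-\alpha_\mu}\big(F(z)H(\alpha_\mu)-F_\mu H(z)\big)\;,\\
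 \big[[\mathcal G(z),F_\mu],F_\nu\big]&=\frac{2F_\mu F_\nu}{(z-\alpha_\mu)(z-\alpha_\nu)}
  -\frac{2F(z)}{\alpha_\mu-\alpha_\nu}\left(\frac{F_\nu}{z-\alpha_\mu}-\frac{F_\mu}{z-\alpha_\nu}\right).
\end{align*}
Higher commutators with the $F_\mu$ vanish. The vector $\Omega=(1,0)^{\otimes2k}$ satisfies $X\Omega=0$ and $H\Omega=(w-1)\Omega$. For $\Psi=F_1\cdots F_k\Omega$, moving $\mathcal G$ to the right yields
\[
 \mathcal G\Psi=\big((w-1)^2-w'-2u(w-1)+u^2+u'\big)\Psi
  +\sum_\mu\frac{2\beta_\mu}{z-\alpha_\mu}F(z)\prod_{\nu\ne\mu}F_\nu\,\Omega\;.
\]
By~\eqref{eq:ric} and~\eqref{eq:bethe}, this equals $(1+V)\Psi$.

The sum of the coordinates of $\Psi$ is
\[
 \Sigma=\sum_\iota\prod_\mu\frac1{\alpha_\mu-z_{\iota(\mu)}}\;,
\]
where $\iota$ runs over the injections of $\{1,\dots,k\}$ into $\{1,\dots,2k\}$. It is symmetric in the $\alpha_\mu$ and in the $z_l$, so it is a rational function of the coefficients of $A$ and $B$. To see that it is not identically zero, take $A=\prod_\mu(z-\mu M-1)$ and $B=\prod_\mu(z-\mu M+1)$, and let $M\to\infty$. In the variable $t=z-\mu M$, a constant multiple of $W$ tends locally uniformly to
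\[
 2(t^2-1)+(t+1)-(t-1)=2t^2\;.
\]
Thus two of the $z_l$ lie within $o(1)$ of each $\mu M$, and $\Sigma\to2^k$.

Hence (i) holds for a dense set of monic pairs. Approximate an arbitrary monic pair by such pairs, order the $z_l$ so that they converge, and take a convergent subsequence of unit eigenvectors. The eigenvalue equation passes to the limit wherever $AW\ne0$, and so it holds as an identity of rational functions.

(ii) Taking the inner product with $\psi$ in (i) gives
\begin{equation}\label{eq:form}
 V(z)=-2\sum_l\frac{\langle\psi,J_l^3\psi\rangle}{z-z_l}+\sum_{l,m}\frac{\Gamma_{lm}}{(z-z_l)(z-z_m)}\;,\qquad
 \Gamma_{lm}=\sum_{i=1}^3\langle J_l^i\psi,J_m^i\psi\rangle\;.
\end{equation}
The operators $J_l^i$ and $J_m^i$ are Hermitian and commute, so all numerators are real. The matrix $\Gamma$ is a Gram matrix, hence positive semidefinite, and $\Gamma_{ll}=3/4$. For $l\ne m$ we have $\sum_iJ_l^iJ_m^i=\frac12\Pi_{lm}-\frac14$, where $\Pi_{lm}$ exchanges two factors. Hence $\Gamma_{lm}\le1/4$.

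Both $E$ and $W$ are real on the imaginary axis. So $\Lambda$ is imaginary there, and $V$ is real by~\eqref{eq:ric}. Since the $z_l$ are imaginary, the first sum in~\eqref{eq:form} is imaginary on that axis and the second is real. The first sum therefore vanishes identically.

Let $\mathbf v$ have entries $v_l=1/(z-z_l)$, and write $\Gamma^{1/2}\mathbf v=\mathbf f+j\mathbf g$ with $\mathbf f$ and $\mathbf g$ real. This gives the identity in~\eqref{eq:V}. As $0<\Re v_l\le1/x$,
\[
 |\mathbf f|^2=\sum_{l,m}\Gamma_{lm}\Re v_l\Re v_m\le\frac{\frac34\cdot2k+\frac14\cdot2k(2k-1)}{x^2}=\frac{k(k+1)}{x^2}\;.\qedhere
\]
\end{proof}

\subsection{The sharp bound}

\begin{proposition}\label{prop:compare}
If $E$ is aligned and has degree $k$, then $|T_E(z)|\le\rho_k(\Re z)$ in $\mathbb C_+$.
\end{proposition}

\begin{proof}
Put $y(x)=\sqrt{2\pi x}\,I_{k+1/2}(x)$ and $\lambda=y'/y$. Bessel's equation and the Wronskian of $I$ and $K$ give
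\[
 \lambda'+\lambda^2=1+\frac{k(k+1)}{x^2}\;,\qquad \rho_k'=-\frac2{y^2}\;.
\]
Also $y\sim e^x$ as $x\to\infty$. Since $y$ is $x^{k+1}$ times a power series with nonnegative coefficients, $\lambda\ge(k+1)/x$. The function $y'\sinh x-y\cosh x$ vanishes at $0$ and has derivative $k(k+1)x^{-2}y\sinh x\ge0$, so $\lambda\ge\coth x$.

The function $\Lambda$ is holomorphic in $\mathbb C_+$. We claim that $\Re\Lambda(z)\le\lambda(x)$. Fix $\varepsilon>0$ and put $\varphi(z)=\Re\Lambda(z)-\lambda(x-\varepsilon)$ for $x>\varepsilon$. As $|z|\to\infty$ in $x\ge\varepsilon$,
\[
 \Lambda(z)=\frac{1-ce^{-2z}}{1+ce^{-2z}}+o(1)\;,\qquad c=\lim_{z\to\infty}\frac BA\;,\quad|c|=1\;.
\]
So $|\Lambda|\le\coth x+o(1)$. Hence $\limsup\varphi\le0$ at infinity, and $\varphi\to-\infty$ uniformly as $x\downarrow\varepsilon$.

If $\varphi$ is positive somewhere, it therefore has a positive maximum at an interior point $z$. At this point $\Lambda'(z)=\lambda'(x-\varepsilon)$. Write $\Lambda(z)=\lambda_1+j\lambda_2$, $\lambda_0=\lambda(x-\varepsilon)$ and $V_0=k(k+1)/(x-\varepsilon)^2$. Subtracting the two Riccati equations gives
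\[
 (\lambda_1+j\lambda_2)^2=\lambda_0^2+V(z)-V_0\;.
\]
By~\eqref{eq:V}, $\lambda_1>\lambda_0\ge\sqrt{V_0}\ge|\mathbf f|$. The imaginary part reads $\lambda_1\lambda_2=\mathbf f\cdot\mathbf g$, so $|\lambda_2|\le|\mathbf g|$. The real part then gives
\[
 \lambda_1^2=\lambda_0^2+\big(|\mathbf f|^2-V_0\big)+\big(\lambda_2^2-|\mathbf g|^2\big)\le\lambda_0^2\;,
\]
a contradiction. Letting $\varepsilon\to0$ proves the claim.

By~\eqref{eq:W}, $T_E''/T_E'=-2\Lambda$. The claim thus says that $y(x)^2|T_E'(x+j\omega)|$ is nondecreasing in $x$. Its limit as $x\to\infty$ is $2$, so $|T_E'(x+j\omega)|\le-\rho_k'(x)$. Integrate from $x$ to $\infty$, where $T_E$ and $\rho_k$ both vanish.
\end{proof}

\begin{theorem}\label{thm:gain}
Let $p$ have order at most $n$ and no roots in $\Re s>-\sigma$, where $\sigma\in\mathbb R$.
\begin{enumerate}
 \item[(i)] For $\Re s>-\sigma$,
 \begin{equation}\label{eq:main}
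  |T(s)|\le\rho_n\!\left(\frac{h(\Re s+\sigma)}{2}\right).
 \end{equation}
 For $p=p_{n,\sigma}$, equality holds at every real $s>-\sigma$.
 \item[(ii)] If $n\ge2$ is even, $p$ and $s>-\sigma$ are real, and $T(s)\ge1/2$, then~\eqref{eq:main} holds with $\rho_{n-1}$ in place of $\rho_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Combine Propositions~\ref{prop:HB}(i), \ref{prop:aligned}(i) and~\ref{prop:compare} with $\rho_k\le\rho_n$ for $k\le n$. The equality case is~\eqref{eq:rho}.

(ii) Put $x=h(s+\sigma)/2$. Propositions~\ref{prop:HB}(ii) and~\ref{prop:aligned}(ii) give an aligned $E\in\mathcal E_n^{\rm s}$, of some degree $k$, with $T_E(x)\ge T(s)\ge1/2$. By~\eqref{eq:W}, $T_E$ is strictly monotone on $(0,\infty)$. It tends to $0$, so it is positive and strictly decreasing.

If $E$ were even, then $B(z)=A(-z)$, and coprimality would give $A(0)=B(0)\ne0$. Then $T_E(x)<T_E(0)=1/2$, which is false. So $E$ is odd, $B(z)=-A(-z)$, and $T_E(z)\sim(-1)^{k+1}e^{-2z}$ as $z\to+\infty$. Positivity forces $k$ to be odd. Hence $k\le n-1$, and Proposition~\ref{prop:compare} applies.
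\end{proof}

\section{Passivity and the scattering channel}\label{sec:passive}

\subsection{Recovering passivity from the decay rate}

For $n\ge1$, consider the real quasipolynomials~\eqref{eq:p} of order at most $n$ for which $P+Qe^{-h's}$ fails to be stable for some $h'\ge0$. Write $\vartheta_n/h$ for the supremum of their decay rates at the delay $h$. By time scaling, $\vartheta_n$ does not depend on $h$.

\begin{theorem}\label{thm:passive}
\leavevmode
\begin{enumerate}
 \item[(i)] Let $p$ have order at most $n$ and decay rate at least $\sigma\ge\eta_n/h$. Then the loop is passive, and
 \[
  \sup_{\Re s\ge0}\left|\frac{Q(s)}{P(s)}\right|\le\frac{\rho_n(h\sigma/2)}{1-\rho_n(h\sigma/2)}\;.
 \]
 If $\sigma>\eta_n/h$, this bound is less than $1$ and $P+Qe^{-h's}$ is stable for every $h'\ge0$.
 \item[(ii)] For odd $n$, $\vartheta_n=\eta_n$. For even $n$, $\eta_{n-1}\le\vartheta_n\le\eta_n$.
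 \item[(iii)] As $n\to\infty$, both $\vartheta_n$ and $\eta_n$ equal
 \[
  \sqrt{\eta_1^2-4}\,\left(n+\frac12+\frac{\ln2}{\eta_1}\right)+O(1/n)\;.
 \]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:gain}, $|T|\le M:=\rho_n(h\sigma/2)\le1/2$ on $\Re s\ge0$. At a root of $P$ in this half-plane we would have $T=1$, so there is none. On the imaginary axis, $|Q/P|=|T/(1-T)|\le M/(1-M)$. Thus $Q/P$ is proper, and the maximum principle extends the bound to $\Re s\ge0$. If $M<1/2$, then for each $h'$ the inequality $|Qe^{-h's}|<|P|$ persists on some half-plane $\Re s\ge-\varepsilon$ with $\varepsilon>0$.

(ii) Part (i) gives $\vartheta_n\le\eta_n$. For the converse, take $p=p_{n,\sigma}$ with $\sigma>0$, and suppose that $\Re T>1/2$ at some point of the imaginary axis. Then $|Q|>|P|$ at that point, while $|Q/P|\to e^{-h\sigma}<1$ at infinity. So $|Q(j\omega)|=|P(j\omega)|$ for some $\omega>0$, and $j\omega$ is a root of $P+Qe^{-h's}$ for a suitable $h'$. Hence $\vartheta_n\ge h\sigma$.

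For odd $n$, \eqref{eq:rho} gives $T(0)>1/2$ whenever $0<h\sigma<\eta_n$. For even $n$, use $\vartheta_n\ge\vartheta_{n-1}$.

(iii) Put $\nu=n+1/2$. The uniform expansions for large order~\cite[\S10.41]{nist} give
\[
 \rho_n(\nu t)=e^{-2\nu g(t)}\big(1+O(1/n)\big)\;,\qquad g(t)=\sqrt{1+t^2}+\ln\frac{t}{1+\sqrt{1+t^2}}\;,
\]
uniformly in a complex neighbourhood of any positive $t$. With $\eta=2\sqrt{1+t^2}$, the equation $g(t)=0$ becomes $e^\eta=(\eta+2)/(\eta-2)$, which defines $\eta_1$. So $g$ vanishes at $t_0=\frac12\sqrt{\eta_1^2-4}$, and $\gamma:=g'(t_0)=\eta_1/(2t_0)$. Consequently
\[
 \rho_n(\nu t_0+v)=e^{-2\gamma v}\big(1+O(1/n)\big)
\]
uniformly for bounded complex $v$. This gives $\eta_n=2\nu t_0+\gamma^{-1}\ln2+O(1/n)$, as stated.

For even $n$, take $h\sigma=\eta_n-c/n$ with a fixed $c>0$, and $s=j\pi/(\gamma h)$. By~\eqref{eq:rho},
\[
 T(s)=\tfrac12e^{\gamma c/n}\big(1+O(1/n)\big)\;,
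\]
where the implied constant is independent of $c$ for $n\ge c$. If $c$ is large enough, $\Re T(s)>1/2$ for all large $n$. The argument in (ii) then gives $\vartheta_n\ge\eta_n-c/n$.
\end{proof}

\begin{remark}
For the lossless plant, $a=0$, the loop~\eqref{eq:loop} satisfies $|Q/P|=|(C-d)/(C+d)|$ on the imaginary axis. By Theorem~\ref{thm:passive}(i), every controller with $\deg N,\deg D\le n$ that achieves a decay rate of at least $\eta_{n+1}/h$ is therefore positive real.
\end{remark}

\subsection{Integral controllers of arbitrary order}

Integral action forces total reflection at the controller when $s=0$. In the high-impedance limit this gives $T(0)=1/2$, so the threshold for passivity becomes a limit on the decay rate.

For $n\ge1$, let $\sigma_{n,d}^*$ be the supremum of the decay rates of~\eqref{eq:loop} over all controllers with $\deg N,\deg D\le n$ and $D(0)=0$. They need not be passive or proper. For odd $m$, define
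\begin{equation}\label{eq:C}
 C_m(s)=d\,\frac{\theta_m(-z)-e^{-\eta_m}\theta_m(z)}{\theta_m(-z)+e^{-\eta_m}\theta_m(z)}\;,\qquad z=\frac{hs+\eta_m}{2}\;.
\end{equation}

\begin{theorem}\label{thm:control}
Let $a\ge0$, $b>0$ and $n\ge1$, and let $m$ be the largest odd integer not exceeding $n$.
\begin{enumerate}
 \item[(i)] We have $\lim_{d\to\infty}\sigma^*_{n,d}=\eta_m/h$. The controller $C_m$ is proper and positive real, has a pole at $0$, and gives a decay rate that tends to this limit.
 \item[(ii)] For every $d>0$, $\sigma^*_{n,d}\le\eta_{n+1}/h+a/2$.
 \item[(iii)] If $a=0$ and $n$ is odd, then $\sup_{d>0}\sigma^*_{n,d}=\eta_n/h$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that a decay rate of at least $\sigma>0$ is achieved along a sequence $d\to\infty$. Scale the pairs $(N+dD,N-dD)$ to unit norm and pass to a subsequence converging to $(P,Q)$. Then $p/(bd)$ converges locally uniformly to $P+Qe^{-hs}\not\equiv0$. By Hurwitz's theorem, the limit has no roots in $\Re s>-\sigma$. Since $D(0)=0$, we get $P(0)=Q(0)\ne0$. The limit is thus real, has order at most $n$, and satisfies $T(0)=1/2$. Theorem~\ref{thm:gain} gives $1/2\le\rho_m(h\sigma/2)$, that is, $\sigma\le\eta_m/h$.

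For the converse, write $p_{m,\eta_m/h}=P_*+Q_*e^{-hs}$, so that $C_m=d(P_*+Q_*)/(P_*-Q_*)$. By the definition of $\eta_m$, $P_*(0)=Q_*(0)\ne0$, so $C_m$ has a pole at $0$. At infinity $Q_*/P_*\to e^{-\eta_m}$, so $C_m$ is proper. Theorem~\ref{thm:passive}(i) gives $|Q_*/P_*|\le1$ on $\Re s\ge0$, so $C_m$ is positive real.

Fix $0<\sigma<\eta_m/h$ and let $bd>\sigma$. A closed-loop root in $\Re s\ge-\sigma$ satisfies
\[
 P_*+\Theta_d\,Q_*e^{-hs}=0\;,\qquad \Theta_d(s)=\frac{bd-a-s}{bd+a+s}\;.
\]
In that half-plane $|\Theta_d|\le(bd+\sigma)/(bd-\sigma)$, and $|Q_*e^{-hs}/P_*|\le e^{h\sigma-\eta_m}+o(1)$ as $|s|\to\infty$. For large $d$, such roots are therefore confined to a fixed compact subset of the half-plane. On that subset $\Theta_d\to1$ uniformly and $P_*+Q_*e^{-hs}\neq0$. Hence there are no such roots for large $d$.

(ii) Suppose that the decay rate exceeds $\eta_{n+1}/h+a/2$. The loop has order at most $n+1$, so Theorem~\ref{thm:gain} gives $|T|\le M<1/2$ on $\Re s\ge-a/2$. The function
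\[
 f(s)=\frac{s+bd}{bd-a-s}\,T(s)=\frac{(s+bd)(N-dD)e^{-hs}}{p(s)}
\]
is holomorphic and bounded in this half-plane, and $|f|=|T|$ on its boundary. Hence $|f(0)|\le M$. But $p(0)=2bdN(0)$, so $f(0)=1/2$.

(iii) For $a=0$ we have $T(0)=1/2$ for every $d$. Since $n+1$ is even, Theorem~\ref{thm:gain}(ii) bounds the decay rate by $\eta_n/h$. Part (i) shows that this bound is approached.
\end{proof}

For $m=1$, formula~\eqref{eq:C} is the PI controller with $k_p=d\eta_1/2$ and $k_i=d(\eta_1^2-4)/(2h)$. In particular $d/k_p=2/\eta_1\approx0.8336$, which is the ratio $\zeta_{\min}$ of~\cite{castanos}. In the high-impedance limit, no controller of order two with integral action improves on it, and this includes PID. Order three raises the limit from $2.3994/h$ to about $5.04/h$.

\begin{remark}
The dependence on $a$ cannot be removed from (ii). For any $\sigma>0$, take a PI controller with $d=k_p=a/b$ and $k_i=4\sigma d$. Then
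\[
 p(s)=2d\big((s+2a)(s+2\sigma)-2\sigma se^{-hs}\big)\;.
\]
Since $|s|\le|s+2\sigma|$ on $\Re s\ge-\sigma$, there are no roots in that half-plane once $2a>\sigma(1+2e^{h\sigma})$. Thus, for large $ah$, the value $2.3994/h$ in~\cite[Proposition~3]{castanos} is correct as a limit for $d\to\infty$, but it is not a bound for all $d$.
\end{remark}

\section{Concluding Remarks}

The order and the decay rate of a scalar loop with one delay determine a sharp bound on its complementary sensitivity. Once the decay rate exceeds $\eta_n/h$, the bound makes the loop passive and stable for all delays. This explains why the constant of~\cite{castanos} does not involve the plant. At high impedance, integral action holds the loop gain at one for $s=0$, so the loop cannot be faster than the threshold at which it would become a strict contraction. In that limit, restricting the controller to be passive costs no decay rate at any order.

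Two quantities have only been bracketed here. One is the threshold $\vartheta_n$ for even $n$. The other is the supremum of $\sigma^*_{n,d}$ over all impedances when $a>0$ or $n$ is even.

\begin{thebibliography}{99}

\bibitem{anderson} R.~J. Anderson and M.~W. Spong. Bilateral control of teleoperators with time delay. \emph{IEEE Trans. Automat. Control}, 34:494--501, 1989.

\bibitem{bellman} R.~Bellman and K.~L. Cooke. \emph{Differential-Difference Equations}. Academic Press, 1963.

\bibitem{blondel} V.~D. Blondel, M.~G\"urb\"uzbalaban, A.~Megretski and M.~L. Overton. Explicit solutions for root optimization of a polynomial family with one affine constraint. \emph{IEEE Trans. Automat. Control}, 57:3078--3089, 2012.

\bibitem{gmid} I.~Boussaada, G.~Mazanti and S.-I. Niculescu. The generic multiplicity-induced-dominancy property from retarded to neutral delay-differential equations: When delay-systems characteristics meet the zeros of Kummer functions. \emph{C. R. Math. Acad. Sci. Paris}, 360:349--369, 2022.

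\bibitem{pade} I.~Boussaada, G.~Mazanti and S.-I. Niculescu. Pad\'e approximation and hypergeometric functions: A missing link with the spectrum of delay-differential equations. arXiv:2208.06459, 2022.

\bibitem{castanos} F.~Casta\~nos, E.~Estrada, S.~Mondi\'e and A.~Ram\'irez. Passivity-based PI control of first-order systems with I/O communication delays: A complete $\sigma$-stability analysis. arXiv preprint, July 2015.

\bibitem{gaudin} M.~Gaudin. Diagonalisation d'une classe d'hamiltoniens de spin. \emph{J. Physique}, 37:1087--1098, 1976.

\bibitem{levin} B.~Ya. Levin. \emph{Lectures on Entire Functions}. American Mathematical Society, 1996.

\bibitem{ma} D.~Ma, I.~Boussaada, J.~Chen, C.~Bonnet, S.-I. Niculescu and J.~Chen. PID control design for first-order delay systems via MID pole placement: Performance vs.\ robustness. \emph{Automatica}, 137:110102, 2022.

\bibitem{middleton} R.~H. Middleton and D.~E. Miller. On the achievable delay margin using LTI control for unstable plants. \emph{IEEE Trans. Automat. Control}, 52:1194--1207, 2007.

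\bibitem{mtv} E.~Mukhin, V.~Tarasov and A.~Varchenko. The B. and M. Shapiro conjecture in real algebraic geometry and the Bethe ansatz. \emph{Ann. of Math.}, 170:863--881, 2009.

\bibitem{niemeyer} G.~Niemeyer and J.-J.~E. Slotine. Stable adaptive teleoperation. \emph{IEEE J. Oceanic Eng.}, 16:152--162, 1991.

\bibitem{nist} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert and C.~W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{riener} C.~Riener. On the degree and half-degree principle for symmetric polynomials. \emph{J. Pure Appl. Algebra}, 216:850--856, 2012.

\bibitem{sklyanin} E.~K. Sklyanin. Separation of variables in the Gaudin model. \emph{J. Soviet Math.}, 47:2473--2488, 1989.

\end{thebibliography}

\end{document}
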